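# From Predictions to Regret: The Worst-Case Value of Joint Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can one act in a bandit problem given only an agent's predictions? Consider a $K$-armed Bernoulli bandit with horizon $T$, and an agent whose joint predictions $\tau$ steps ahead have expected KL-divergence at most $\epsilon$. Wen et al. (2021) bounded the Bayes regret of an approximate Thompson sampling algorithm by $O(\sqrt{KT\log K}+KT/\sqrt{\tau}+\sqrt{\epsilon}\,T)$. Under the same assumption, we attain $O(\sqrt{KT\log K}+(\sqrt{\epsilon/\tau}+\epsilon)T)$, and we remove the logarithm when $\tau$ is large. We also prove a lower bound for every rule that acts on the agent's predictions. It matches our upper bound up to a universal constant unless $\epsilon$ is very small, and up to $O(\sqrt{\log K})$ in all cases. Finally, we determine the worst-case regret of the original algorithm up to a constant for all parameter values.

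## 1 Introduction

Many learning systems separate prediction from action. One component digests observations and forecasts outcomes, and another turns the forecasts into decisions. The designer of such a system needs to know how accurate the forecasts must be, and how many outcomes they must describe jointly.

Wen et al. (2021, Theorem 5.1) gave an answer for the $K$-armed Bernoulli bandit with an arbitrary prior. If the agent's $\tau^{\rm th}$-order predictive distribution has expected KL-divergence at most $\epsilon$, their approximate Thompson sampling (TS) algorithm satisfies

$$\mathrm{Regret}(T)\le\sqrt{\tfrac12KT\log K}+\Big(\frac{K}{\sqrt{2\tau}}+\sqrt{2\epsilon}\Big)T.\tag{1}$$

The best refinement that we know of is due to Valdettaro et al. (2026). For exact predictions and a sample-mean variant of the algorithm, they replace $K/\sqrt{2\tau}$ by $\sqrt{\log K/(2\tau)}$. For any fixed $\tau$, both bounds are linear in $T$, even when the predictions are perfect.

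In this paper, we show that the assumption behind (1) allows regret of order

$$\sqrt{KT}+T\sqrt{\frac{\log K}{\tau+T/K}}+\Big(\sqrt{\frac{\epsilon}{\tau}}+\epsilon\Big)T.\tag{2}$$

The second term never exceeds $\sqrt{KT\log K}$, so a finite $\tau$ by itself causes no linear regret. The cost per step of prediction error falls from $\sqrt\epsilon$ to $\epsilon$ as $\tau$ grows. We also show that no rule acting on the predictions can improve on (2) by more than a constant, provided that (2) is below the trivial bound $T$ and $\epsilon(K+T/\tau)\ge\sqrt K$ (Theorem 4.1).

Two ideas drive these results. For the upper bound, we express the effect of prediction error through one statistic whose second moment is controlled by regret itself. For the lower bound, we construct an accurate agent that withholds what it has learned about an action until that action has been tried many times.

Section 2 describes the setting. Section 3 analyzes two decision rules, one suited to small $\tau$ and one to large $\tau$. Section 4 combines them and gives the lower bound. Section 5 reviews related work and Section 6 concludes. Complete proofs are in the appendices.

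## 2 Acting on predictive distributions

This section fixes notation and illustrates the errors that an accurate agent can make.

### 2.1 Problem formulation

There are $K\ge2$ actions. Their mean rewards $p\in[0,1]^K$ are drawn from an arbitrary prior, which may correlate them. At time $t=0,\dots,T-1$, an action $A_t$ is selected and a reward $Y_{t+1}\sim\mathrm{Ber}(p_{A_t})$ is generated. Write $H_t=(A_0,Y_1,\dots,A_{t-1},Y_t)$ and $A^*=\min\arg\max_ap_a$. The Bayes regret is

$$\mathrm{Regret}(T)=\sum_{t=0}^{T-1}\mathbb E[p_{A^*}-p_{A_t}].$$

Let $\tilde{\mathbf Y}\in\{0,1\}^{K\times\tau}$ be a table of hypothetical outcomes. Given $p$, its entries are independent of each other and of the interaction, and those in row $a$ are $\mathrm{Ber}(p_a)$. The exact $\tau^{\rm th}$-order predictive distribution is

$$P_t=\mathbb P(\tilde{\mathbf Y}\in\cdot\mid H_t).$$

For a table $y$, let $\bar y\in[0,1]^K$ be its vector of row averages. Logarithms are natural.

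### 2.2 Agents and decision rules

An *agent* starts from parameters $\theta_0$ that are independent of $p$. It computes $\theta_{t+1}$ from $(\theta_t,A_t,Y_{t+1})$ and fresh randomness. Its parameters determine a distribution $Q_t$ on $\{0,1\}^{K\times\tau}$, on which we impose no structure. The agent is *$\epsilon$-accurate* if

$$\mathbb E\big[\mathbf d_{\rm KL}(P_t\|Q_t)\big]\le\epsilon\qquad\text{for all }t<T.\tag{3}$$

This is the hypothesis of (1).

A *decision rule* selects $A_t$ using $Q_0,\dots,Q_t$, its own past actions, and independent randomness. It may depend on the prior and on $K,T,\tau,\epsilon$. It learns about rewards only through the agent, since a rule that saw the rewards could ignore the predictions altogether. The algorithm of Wen et al. is a decision rule in this sense. The expectation in (3) is taken under the rule in use.

### 2.3 What an accurate agent can get wrong

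Suppose that a coin is known to land heads with probability $\frac12+\Delta$, but an agent predicts $\tau$ fair tosses. Its KL-divergence is at most $4\tau\Delta^2$. An $\epsilon$-accurate agent can therefore conceal an advantage of order $\sqrt{\epsilon/\tau}$ forever.

Now suppose that a coin is equally likely to have two heads or two tails. With probability $\epsilon$, an agent ignores all data and repeats its prior prediction. Otherwise it performs exact inference. This agent is $\epsilon$-accurate for every $\tau$, yet it is useless with probability $\epsilon$.

We will see that these two errors account for all of the unavoidable linear regret.

## 3 Relating predictions to regret

We study two decision rules. Each uses only the current prediction $Q_t$.

### 3.1 Predictive means are sufficient

The first rule applies inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) to the agent's predictive means. It does not use the prior or $\epsilon$.

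> **Algorithm 1: Inverse gap weighting on predictive means**
>
> Set $\eta=\sqrt{\log K/(8KT)}$. For $t=0,\dots,T-1$:
> 1. Compute $\hat\mu_t=\sum_yQ_t(y)\,\bar y$.
> 2. Find $\lambda_t>\max_a\hat\mu_{t,a}$ such that the numbers $q_{t,a}=\eta/(\lambda_t-\hat\mu_{t,a})$ sum to one.
> 3. Sample $A_t\sim q_t$.

The sum in step 2 decreases continuously from $\infty$ to $0$ as $\lambda_t$ grows, so $\lambda_t$ exists and is unique.

**Theorem 3.1.** *For any prior, any $\tau\ge1$, and any $\epsilon$-accurate agent, Algorithm 1 satisfies both*

$$\mathrm{Regret}(T)\le\sqrt{\tfrac12KT\log K}+\sqrt{2\epsilon}\,T\tag{4}$$

*and*

$$\mathrm{Regret}(T)\le\tfrac54\sqrt{KT\log K}+\Big(2\sqrt{\epsilon/\tau}+7\epsilon\Big)T.\tag{5}$$

Section 3.3 sketches the proof, and Appendix A gives the details.

Inequality (4) is (1) with the term $KT/\sqrt{2\tau}$ deleted and the other constants unchanged. It holds already for $\tau=1$. Inequality (5) shows that joint accuracy helps even though the algorithm reads only marginal means.

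Wen et al. give a prior under which marginal predictions need order $K$ steps to locate an action that joint predictions reveal at once. That example is consistent with Theorem 3.1, which limits what joint predictions can gain in the worst case over priors.

Algorithm 1 also works when the agent can only generate samples. Estimating $\hat\mu_t$ from $m$ independent draws of $Q_t$ adds at most $T\sqrt{\log K/m}$ to either bound (Appendix A.1). Increasing $m$ costs computation but requires no further accuracy from the agent.

### 3.2 Thompson sampling pays linearly for prediction error

The second rule acts on a single sampled table.

> **Algorithm 2: Approximate Thompson sampling (Wen et al., 2021)**
>
> For $t=0,\dots,T-1$:
> 1. Sample a table $y\sim Q_t$.
> 2. In the *posterior version*, sample $\hat p\sim\mathbb P(p\in\cdot\mid\tilde{\mathbf Y}=y)$. In the *sample-mean version*, set $\hat p=\bar y$.
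> 3. Select $A_t=\min\arg\max_a\hat p_a$.

For tables of prior probability zero, the conditional distribution is fixed arbitrarily. The posterior version is the algorithm in (1). Wen et al. conjectured a similar bound for the sample-mean version, and Valdettaro et al. (2026) proved one for $\epsilon=0$.

**Theorem 3.2.** *Let*

$$C=\sqrt{\min\{2,\tfrac12\log K\}\,KT}+T\sqrt{\frac{\log K}{2\tau}}.$$

*For any prior, any $\tau\ge1$, and any $\epsilon$-accurate agent, both versions of Algorithm 2 satisfy*

$$\mathrm{Regret}(T)\le\big(\sqrt C+2\sqrt{\epsilon T}\big)^2\le2C+8\epsilon T.$$

The proof is in Appendix B. The main gain is that $\epsilon$ replaces $\sqrt\epsilon$. The next result, proved in Appendix C, shows that the remaining term in $\tau$ is the price of acting on one sample.

**Proposition 3.3.** *For all $K,T,\tau$, there is a prior with the following property. If $Q_t=P_t$ and each $A_t$ is a randomized function of $t$ and one fresh draw from $Q_t$, then*

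$$\mathrm{Regret}(T)\ge\frac T{32}\min\Big\{1,\sqrt{\frac{\log K}{\tau}}\Big\}.$$

Together with Theorem 4.1(b) below, these results show that the worst-case regret of Algorithm 2 is

$$\Theta\Big(\min\Big\{T,\ \sqrt{KT}+T\sqrt{\log K/\tau}+\epsilon T\Big\}\Big)$$

for all parameter values. In particular, no analysis of Algorithm 2 could yield (4).

### 3.3 Proof sketch for Theorems 3.1 and 3.2

Fix a time step of Algorithm 1. Let $u$ be the posterior distribution of $A^*$ and $q$ the distribution of $A_t$. Let $s$ and $r$ be the conditional expected regrets of sampling from $u$ and from $q$.

Inverse gap weighting bounds $r+s/4$ by the sum of an exploration cost, a multiple of the information gained about $A^*$, and the agent's error in predicting

$$f(y)=\langle u-q,\bar y\rangle.$$

Given $p$, the mean of $f$ is a difference of two regrets, and its variance is at most $1/(2\tau)$. Its second moment under $P_t$ is therefore at most $r+s+1/(2\tau)$. A Hellinger change of measure then bounds the prediction error, in expectation, by $(r+s)/4+O(\sqrt{\epsilon/\tau}+\epsilon)$. Moving $(r+s)/4$ to the other side gives (5).

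For Algorithm 2, we compare $A_t$ with the action that the algorithm would select from the true table $\tilde{\mathbf Y}$. Regret is a squared weighted norm of the square roots of the action probabilities. Prediction error thus changes the square root of regret by $O(\sqrt{\epsilon T})$.

## 4 Optimal regret

We now combine the two algorithms and compare the result with every other decision rule.

### 4.1 Upper and lower bounds

For $L\ge0$, define

$$\rho(L)=\min\Big\{1,\ \sqrt{\frac KT}+\sqrt{\frac{L}{\tau+T/K}}+\sqrt{\frac\epsilon\tau}+\epsilon\Big\}.$$

**Theorem 4.1.** *Let $K\ge2$, $T\ge1$, $\tau\ge1$, and $\epsilon\ge0$.*

*(a) Use Algorithm 1 if $\tau\le T/K$, and the sample-mean version of Algorithm 2 otherwise. For every prior and every $\epsilon$-accurate agent,*

$$\mathrm{Regret}(T)\le8\,T\rho(\log K).$$

*(b) Let $L_\epsilon=\log\min\{K,\,1+\epsilon(K+T/\tau)\}$. There exist a prior and an agent such that, under every decision rule, the agent is $\epsilon$-accurate and*

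$$\mathrm{Regret}(T)\ge\tfrac1{200}\,T\rho(L_\epsilon).$$

Section 4.2 sketches the proof, and Appendix D gives the details. The rule in (a) needs no memory and no knowledge of the prior or of $\epsilon$. The rules in (b) may have all three.

If $1+\epsilon(K+T/\tau)\ge K^\alpha$ for some $\alpha\in(0,1]$, then $\rho(L_\epsilon)\ge\sqrt\alpha\,\rho(\log K)$. The bounds therefore agree up to a universal constant whenever $\epsilon\ge K^{-1/2}$ or $T\ge\tau\sqrt K/\epsilon$. They also agree for every $\epsilon$ when $\tau\ge(T/K)\log K$, because the second term of $\rho$ is then at most the first. In all cases they differ by a factor of $O(\sqrt{\log K})$.

The theorem identifies two worst-case benefits of joint predictions. First, for long horizons and $\epsilon\le1$, the optimal regret per step is of order $\sqrt{\epsilon/\tau}+\epsilon$. This improves with $\tau$ until $\tau$ reaches about $1/\epsilon$, whatever the number of actions. Second, very long predictions remove the factor $\sqrt{\log K}$, which short predictions cannot do. For example, take $\tau=1$, $\epsilon=K/T$, and $T\ge K\log K$. The terms in $\epsilon$ contribute only $O(\sqrt{KT})$, yet every rule incurs regret $\Omega(\sqrt{KT\log K})$.

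Some dependence of $L_\epsilon$ on $\epsilon$ is necessary. Suppose that $\epsilon=0$. If $p_{A_t}$ has positive posterior variance, a success strictly raises its posterior mean and a failure strictly lowers it, so $Q_t$ and $Q_{t+1}$ reveal $Y_{t+1}$. If the variance is zero, the posterior does not change. A rule that has memory and knows the prior can thus track the posterior and run exact TS, whose regret is at most $\sqrt{2KT}$ (Lattimore and Szepesvári, 2019). Hence (b) is also tight at $\epsilon=0$. We do not determine the logarithmic factor for very small positive $\epsilon$.

### 4.2 Proof sketch for Theorem 4.1

Part (a) follows from Theorems 3.1 and 3.2. For part (b), we treat the four terms of $\rho$ separately. The first is the classical bandit lower bound, and the last two come from the agents in Section 2.3.

For the second term, let each action independently have mean $\frac12+\Delta$ with probability $1/K$, and mean $\frac12$ otherwise. The agent reports an action as a fair coin until it has been selected more than $4T/K$ times. When $\Delta^2(\tau+T/K)$ is a small multiple of $L_\epsilon$, such an action is unlikely to have acquired a large posterior probability of being good. Withholding the evidence then costs little KL-divergence. However, a rule can afford to uncover only a quarter of the actions, and it learns nothing about the others. It misses the good action with constant probability.

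## 5 Related work

The setting, condition (3), Algorithm 2, and the learning target used to analyze it are due to Wen et al. (2021). Osband et al. (2023) build on that work in their study of epistemic neural networks. The closest later result is Theorem 3.3 of Valdettaro et al. (2026), which gives $\sqrt{KT\log K/2}+T\sqrt{\log K/(2\tau)}$ for the sample-mean version with exact predictions and bounded rewards. The second term of our constant $C$ is theirs. Cai et al. (2024) work under a different hypothesis, and bound regret by the offline loss of a sequence model that generates all missing outcomes.

Several papers study approximate inference in bandits. For linear-Gaussian bandits, Qin et al. (2022) bound excess regret by a sum of Hellinger distances, which gives a square-root dependence on KL-divergence. Phan et al. (2019) and Huang et al. (2023) show that small inference errors can cause linear regret for particular algorithms. Theorem 4.1(b) applies to all decision rules and quantifies the role of $\tau$.

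Our proofs use several established tools. Inverse gap weighting comes from Abe and Long (1999) and Foster and Rakhlin (2020), and we use the form presented by Foster and Rakhlin (2023). Its guarantee is a bound on the decision-estimation coefficient, whose connection to the information ratio is developed by Foster et al. (2021), Xu and Zeevi (2023), and Neu et al. (2024). The case $\epsilon=0$ of Theorem 3.1 follows readily from those ideas. The two potentials in Lemma A.1 are from Russo and Van Roy (2016) and Lattimore and Szepesvári (2019). Variance-sensitive changes of measure are used for first-order regret bounds by Foster and Krishnamurthy (2021). The $\sqrt{KT}$ lower bound follows Auer et al. (2002). The logarithmic saving from adaptive sampling, which our withholding agent prevents, is familiar from best-arm identification (Even-Dar et al., 2006).

To our knowledge, the rate $\sqrt{\epsilon/\tau}+\epsilon$, the linear dependence on $\epsilon$ for Algorithm 2, and the matching lower bounds in $\tau$ and $\epsilon$ are new.

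## 6 Conclusion

We have studied the regret attainable from $\epsilon$-accurate predictions of order $\tau$ in a Bernoulli bandit. The linear term in $\tau$ in earlier bounds comes from acting on a single sample (Proposition 3.3), and it disappears when one acts on predictive means (Theorem 3.1). The unavoidable cost per step is of order $\sqrt{\epsilon/\tau}+\epsilon$, and the full rate (2) is optimal unless $\epsilon$ is very small (Theorem 4.1). It remains open whether a rule with memory and knowledge of the prior can attain our lower bound in that remaining range.

# Appendices

Write $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$ and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. We use the standard inequalities (Tsybakov, 2009, Section 2.4)

$$\mathrm{TV}\le h,\qquad h^2\le\mathbf d_{\rm KL}\le\chi^2,\qquad 2\,\mathrm{TV}^2\le\mathbf d_{\rm KL}.$$

We also use Hoeffding's maximal inequality. If each of $X_1,\dots,X_K$ is an average of $m$ independent $[0,1]$-valued variables, then

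$$\mathbb E\max_a(X_a-\mathbb EX_a)\le\sqrt{\log K/(2m)}.\tag{6}$$

In Appendices A and B, $\mathbb E_t$ and $\mathbb P_t$ condition on $\mathcal F_t=\sigma(H_t,\theta_0,\dots,\theta_t)$. The agent's parameters carry no information about $p$ beyond $H_t$, so $\mathbb P_t(\tilde{\mathbf Y}\in\cdot)=P_t$. Given $\mathcal F_t$, both algorithms draw $A_t$ with fresh randomness. Set

$$\mu_t=\mathbb E_t[p],\qquad q_{t,a}=\mathbb P_t(A_t=a),\qquad g_a=p_{A^*}-p_a\in[0,1].$$

A *target* is a random action $B$ that is independent of the interaction given $p$. For a target $B$, define

$$u_{t,a}=\mathbb P_t(B=a),\qquad d_{t,a}=\mathbb E_t[p_a\mid B=a]-\mu_{t,a},$$

with $d_{t,a}=0$ when $u_{t,a}=0$. Sums over $t$ run from $0$ to $T-1$. We drop the subscript $t$ when no confusion can arise.

## A Proof for Theorem 3.1

### A.1 Proof for Theorem 3.1

Take $B=A^*$ and fix $t$. Define

$$r=\mathbb E_t\langle q,g\rangle,\qquad s=\mathbb E_t\langle u,g\rangle=\sum_au_ad_a,$$

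$$W=\sum_a\frac{u_a}{q_a},\qquad V=\sum_aq_au_ad_a^2,\qquad\xi=\langle u-q,\mu-\hat\mu\rangle.$$

Then $\mathrm{Regret}(T)=\sum_t\mathbb E[r_t]$. Since $\hat\mu_a=\lambda-\eta/q_a$ and $\sum_a(u_a-q_a)=0$,

$$r-s=\langle u-q,\mu\rangle=\langle u-q,\hat\mu\rangle+\xi=\eta K-\eta W+\xi.$$

By Cauchy–Schwarz, $s\le\sqrt{WV}$. For any $\beta\ge0$, it follows that $(1+\beta)s\le\eta W+(1+\beta)^2V/(4\eta)$. Therefore

$$r+\beta s\le\eta K+(1+\beta)^2\frac V{4\eta}+\xi.\tag{7}$$

Let $D=\sqrt{KT\log K/8}$. The choice of $\eta$ and Lemma A.1(i) below give

$$\eta KT=D,\qquad\sum_t\frac{\mathbb E[V_t]}{4\eta}\le\frac{\log K}{8\eta}=D.\tag{8}$$

**Proof of (4).** The numbers $\mu_a$ and $\hat\mu_a$ are the means of $\bar y_a\in[0,1]$ under $P_t$ and $Q_t$. Hence

$$\xi\le2\|\mu-\hat\mu\|_\infty\le2\,\mathrm{TV}(P_t,Q_t)\le\sqrt{2\,\mathbf d_{\rm KL}(P_t\|Q_t)}.$$

Jensen's inequality and (3) give $\mathbb E[\xi]\le\sqrt{2\epsilon}$. Summing (7) with $\beta=0$ and using (8), we obtain $\mathrm{Regret}(T)\le2D+\sqrt{2\epsilon}\,T$. This is (4).

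**Proof of (5).** Let $f(y)=\langle u-q,\bar y\rangle\in[-1,1]$ and $h=h(P_t,Q_t)$. Then $\xi=\sum_y(P_t(y)-Q_t(y))f(y)$. The identity

$$P_t-Q_t=2\sqrt{P_t}\,\big(\sqrt{P_t}-\sqrt{Q_t}\big)-\big(\sqrt{P_t}-\sqrt{Q_t}\big)^2$$

and Cauchy–Schwarz give

$$\xi\le2h\sqrt{\mathbb E_t[f(\tilde{\mathbf Y})^2]}+h^2.\tag{9}$$

Given $\mathcal F_t$ and $p$, the mean of $f(\tilde{\mathbf Y})$ is $\langle u-q,p\rangle=\langle q,g\rangle-\langle u,g\rangle$. Both terms lie in $[0,1]$, so the squared mean is at most $\langle q,g\rangle+\langle u,g\rangle$. The conditional variance is

$$\frac1\tau\sum_a(u_a-q_a)^2p_a(1-p_a)\le\frac{\|u-q\|_2^2}{4\tau}\le\frac1{2\tau}.$$

Thus $\mathbb E_t[f(\tilde{\mathbf Y})^2]\le r+s+1/(2\tau)$. Substituting into (9),

$$\xi\le2h\sqrt{r+s}+h\sqrt{2/\tau}+h^2\le\frac{r+s}4+h\sqrt{2/\tau}+5h^2.$$

Now take $\beta=1/4$ in (7). The terms in $s$ cancel, leaving

$$\frac34r\le\eta K+\frac{25}{16}\cdot\frac V{4\eta}+h\sqrt{2/\tau}+5h^2.$$

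By (3), $\mathbb E[h^2]\le\epsilon$ and $\mathbb E[h]\le\sqrt\epsilon$. Summing over $t$ and using (8) gives

$$\mathrm{Regret}(T)\le\frac{41}{12}D+\frac43\sqrt{\frac{2\epsilon}\tau}\,T+\frac{20}3\epsilon T.$$

Since $41/(12\sqrt8)<5/4$, $4\sqrt2/3<2$, and $20/3<7$, this implies (5). ∎

**Sampling access.** Suppose that the algorithm replaces $\hat\mu$ by the average $\check\mu$ of $\bar y$ over $m$ independent draws from $Q_t$. Include the draws made up to time $t$ in $\mathcal F_t$. The only change is an additional term $\langle u-q,\hat\mu-\check\mu\rangle$ on the right of (7). The vector $u$ does not depend on the current draws, so $\mathbb E\langle u,\hat\mu-\check\mu\rangle=0$. By (6), $\mathbb E\langle q,\check\mu-\hat\mu\rangle\le\sqrt{\log K/(2m)}$. Each regret bound therefore grows by at most $\frac43T\sqrt{\log K/(2m)}\le T\sqrt{\log K/m}$.

### A.2 Lemma A.1

The following lemma records the potential arguments of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019) in a form that does not require $q_t=u_t$.

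**Lemma A.1.** *Under either algorithm and for any target,*

$$\text{(i)}\ \ \sum_t\mathbb E\sum_aq_{t,a}u_{t,a}d_{t,a}^2\le\tfrac12\log K,\qquad\text{(ii)}\ \ \sum_t\mathbb E\sum_aq_{t,a}\sqrt{u_{t,a}}\,d_{t,a}^2\le2\sqrt K.$$

*Proof.* Fix $t$ and let $O=(A_t,Y_{t+1})$. Let $\nu$ be the law of $O$ given $\mathcal F_t$. For $u_a>0$, let $\nu_a$ be its law given $\mathcal F_t$ and $B=a$.

Under both laws, the action has distribution $q$. Given $A_t=a$, the reward has mean $\mu_a$ under $\nu$ and mean $\mu_a+d_a$ under $\nu_a$. Both divergences below are $q$-weighted sums of nonnegative terms, one for each action. Keeping only the term for action $a$ gives

$$\mathbf d_{\rm KL}(\nu_a\|\nu)\ge2q_ad_a^2,\qquad h^2(\nu_a,\nu)\ge q_ad_a^2.$$

By Bayes' rule, $u'=u_{t+1}$ satisfies $u'_a=u_a\nu_a(O)/\nu(O)$. Consequently,

$$\mathbb E_t\sum_au'_a\log u'_a-\sum_au_a\log u_a=\sum_au_a\mathbf d_{\rm KL}(\nu_a\|\nu)\ge2\sum_aq_au_ad_a^2,$$

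$$\sum_a\sqrt{u_a}-\mathbb E_t\sum_a\sqrt{u'_a}=\frac12\sum_a\sqrt{u_a}\,h^2(\nu_a,\nu)\ge\frac12\sum_aq_a\sqrt{u_a}\,d_a^2.$$

Take expectations and sum over $t$. The left sides telescope. The claims follow because $\sum_au_a\log u_a\in[-\log K,0]$ and $\sum_a\sqrt{u_a}\in[1,\sqrt K]$. ∎

## B Proof for Theorem 3.2

Let $\kappa(a\mid y)$ be the probability that steps 2 and 3 of Algorithm 2 select action $a$ from table $y$. Draw the target $B\sim\kappa(\cdot\mid\tilde{\mathbf Y})$ with independent randomness.

We first bound the loss of the target, $b=\mathbb E[p_{A^*}-p_B]\ge0$. Let $\bar Y$ be the vector of row averages of $\tilde{\mathbf Y}$. Since $A^*$ is a function of $p$, we have $\mathbb E[\bar Y_{A^*}]=\mathbb E[p_{A^*}]$. In the sample-mean version, $\bar Y_B\ge\bar Y_{A^*}$. In the posterior version, $(\tilde{\mathbf Y},B)$ and $(\tilde{\mathbf Y},A^*)$ have the same law. In both cases $\mathbb E[\bar Y_B]\ge\mathbb E[p_{A^*}]$. Applying (6) conditionally on $p$,

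$$b\le\mathbb E[\bar Y_B-p_B]\le\mathbb E\max_a(\bar Y_a-p_a)\le\sqrt{\frac{\log K}{2\tau}}.\tag{10}$$

For a random array $x=(x_{t,a})$, define the norm $\|x\|^2=\sum_t\mathbb E\sum_ax_{t,a}^2$. Operations on arrays are entrywise. The distributions $u_t$ and $q_t$ are the images of $P_t$ and $Q_t$ under $\kappa$. By the data processing inequality and (3),

$$\|\sqrt u-\sqrt q\|^2\le\epsilon T.\tag{11}$$

Let $G_{t,a}=\mathbb E_t[g_a]\in[0,1]$, so that $\mathrm{Regret}(T)=\|\sqrt{qG}\|^2$. Define

$$U=\sum_t\mathbb E\sum_au_{t,a}|d_{t,a}|,\qquad S=bT+U.$$

Since $\sum_au_aG_a=\mathbb E_t[p_{A^*}-p_B]+\sum_au_ad_a$, we have $\|\sqrt{uG}\|^2\le S$. The triangle inequality and (11) give

$$\sqrt{\mathrm{Regret}(T)}\le\sqrt S+\sqrt{\epsilon T}.\tag{12}$$

It remains to bound $S$. Split

$$u|d|=\sqrt{uq}\,|d|+(\sqrt u-\sqrt q)\sqrt u\,|d|.$$

By Cauchy–Schwarz and Lemma A.1, the contribution of the first part to $U$ is at most each of

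$$\|1\|\,\|\sqrt{uq}\,d\|\le\sqrt{\tfrac12KT\log K}$$

and

$$\|u^{1/4}\|\,\|q^{1/2}u^{1/4}d\|\le\sqrt{T\sqrt K}\,\sqrt{2\sqrt K}=\sqrt{2KT}.$$

Because $|d|\le1$, we have $\|\sqrt u\,d\|^2\le U\le S$. By Cauchy–Schwarz and (11), the second part contributes at most $\sqrt{\epsilon TS}$.

Together with (10), this shows that $S\le C+\sqrt{\epsilon TS}$, and hence $\sqrt S\le\sqrt C+\sqrt{\epsilon T}$. Substituting into (12) completes the proof. ∎

## C Proof for Proposition 3.3

For $\Delta\in(0,\frac12]$, the *one-good-action prior* draws $A^*$ uniformly, sets $p_{A^*}=\frac12+\Delta$, and sets all other means to $\frac12$. Let $M_a$ be the law of $\tilde{\mathbf Y}$ given $A^*=a$, and let $M_0$ be the law of a table of independent fair coins. We have $\chi^2(\mathrm{Ber}(\frac12+\Delta)\|\mathrm{Ber}(\frac12))=4\Delta^2$. By independence and convexity, every mixture $M$ of $M_1,\dots,M_K$ satisfies

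$$\mathbf d_{\rm KL}(M\|M_0)\le4\tau\Delta^2,\qquad\chi^2(M\|M_0)\le e^{4\tau\Delta^2}-1.\tag{13}$$

Take $\Delta=\frac18\min\{1,\sqrt{\log K/\tau}\}$. Then $e^{4\tau\Delta^2}-1\le K^{1/16}-1\le K/16$.

Fix $t$. Let $\kappa_t(a\mid y)$ be the probability of selecting $a$ from the sampled table $y$. Put $w_a=\sum_yM_0(y)\kappa_t(a\mid y)$, so that $\sum_aw_a=1$. Given $A^*=a$, the sampled table has law $\mathbb E[P_t\mid A^*=a]$, which is a mixture of $M_1,\dots,M_K$. Cauchy–Schwarz, (13), and $\kappa_t^2\le\kappa_t$ give

$$\mathbb P(A_t=a\mid A^*=a)\le w_a+\tfrac14\sqrt{Kw_a}.$$

Averaging over $a$ and using $\sum_a\sqrt{w_a}\le\sqrt K$, we get $\mathbb P(A_t=A^*)\le\frac1K+\frac14\le\frac34$. Thus $\mathrm{Regret}(T)\ge\Delta T/4$. ∎

## D Proof for Theorem 4.1

### D.1 Proof for part (a)

If $\tau\le T/K$, then $\sqrt{KT\log K}\le\sqrt2\,T\sqrt{\log K/(\tau+T/K)}$, and we apply (5). If $\tau>T/K$, then $2\tau\ge\tau+T/K$, and Theorem 3.2 gives

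$$\mathrm{Regret}(T)\le2\sqrt{2KT}+2T\sqrt{\frac{\log K}{\tau+T/K}}+8\epsilon T.$$

In both cases every coefficient is at most $8$. Since also $\mathrm{Regret}(T)\le T$, the claim follows. ∎

### D.2 Proof for part (b)

Write $L=L_\epsilon$ and

$$z_1=\sqrt{K/T},\qquad z_2=\sqrt{\frac L{\tau+T/K}},\qquad z_3=\sqrt{\epsilon/\tau},\qquad z_4=\epsilon.$$

For each $i$ with $z_i>0$, we give a prior and an agent such that, under every rule, (3) holds and

$$\mathrm{Regret}(T)\ge\tfrac1{48}T\min\{1,z_i\}.\tag{14}$$

This suffices, since $\max_i\min\{1,z_i\}\ge\rho(L)/4$. Let $N_{t,a}$ be the number of times that action $a$ is selected before time $t$.

**The term $z_1$.** Use the exact agent and the one-good-action prior with $\Delta=\frac14\min\{1,z_1\}$. The agent and the rule together form an ordinary bandit policy. Let $\mathbb E_a$ denote expectation given $A^*=a$, and let $\mathbb E_0$ denote expectation when the same policy faces $K$ fair coins.

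By the chain rule, the KL-divergence of the law of $H_T$ under $\mathbb E_0$ with respect to its law under $\mathbb E_a$ is

$$-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0[N_{T,a}]\le4\Delta^2\,\mathbb E_0[N_{T,a}].$$

Pinsker's inequality gives $\mathbb E_a[N_{T,a}]\le\mathbb E_0[N_{T,a}]+T\Delta\sqrt{2\,\mathbb E_0[N_{T,a}]}$. Averaging over $a$,

$$\frac1K\sum_a\mathbb E_a[N_{T,a}]\le\frac TK+T\Delta\sqrt{\frac{2T}K}\le\Big(\frac12+\frac{\sqrt2}4\Big)T\le\frac67T.$$

Hence $\mathrm{Regret}(T)\ge\Delta T/7=\frac1{28}T\min\{1,z_1\}$.

**The term $z_2$.** If $K<8$, then $z_2\le\sqrt{\log8}\,z_1\le\frac32z_1$, and the previous construction gives (14). If $K\ge8$, apply Lemma D.1 below.

**The term $z_3$.** Use the one-good-action prior with $\Delta=\frac12\min\{1,z_3\}$, and let the agent always report $M_0$. It is $\epsilon$-accurate by (13). The actions are independent of $A^*$, so $\mathrm{Regret}(T)=(1-1/K)\Delta T\ge\frac14T\min\{1,z_3\}$.

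**The term $z_4$.** Let $A^*$ be uniform on $\{1,2\}$, with $p_{A^*}=1$ and all other means zero. At time zero, the agent decides with probability $\min\{1,\epsilon\}$ to report $P_0$ forever. Otherwise it always reports $P_t$. Since $P_t\le2P_0$ pointwise, the expected KL-divergence is at most $\epsilon\log2\le\epsilon$. Given that the agent decides to report $P_0$ forever, the actions are independent of $A^*$, and each has expected regret at least $\frac12$. Thus $\mathrm{Regret}(T)\ge\frac12T\min\{1,z_4\}$. ∎

### D.3 Lemma D.1

**Lemma D.1.** *Let $K\ge8$ and $\Delta=\frac16\min\{1,z_2\}>0$. There exist a prior and an agent such that, under every decision rule, the agent is $\epsilon$-accurate and $\mathrm{Regret}(T)\ge\Delta T/8$.*

*Proof.* Let $Z_1,\dots,Z_K$ be independent $\mathrm{Ber}(1/K)$ variables, and set $p_a=\frac12+\Delta Z_a$. Put

$$n=4T/K,\qquad F=\mathrm{Ber}(\tfrac12)^{\otimes\tau},\qquad F'=\mathrm{Ber}(\tfrac12+\Delta)^{\otimes\tau}.$$

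Let $\Lambda_{t,a}$ be the likelihood ratio of $Z_a=1$ to $Z_a=0$ for the rewards of action $a$ in $H_t$. Each success contributes a factor $1+2\Delta$, and each failure a factor $1-2\Delta$. Under any rule, the $Z_a$ are independent given $H_t$, with

$$\pi_{t,a}:=\mathbb P(Z_a=1\mid H_t)=\frac{\Lambda_{t,a}}{K-1+\Lambda_{t,a}}.$$

Thus $P_t$ is the product over rows $a$ of $(1-\pi_{t,a})F+\pi_{t,a}F'$.

Call action $a$ *hidden* at time $t$ if $N_{t,a}\le n$. The agent forms $Q_t$ from $P_t$ by replacing the factor of every hidden action with $F$.

**Accuracy.** Let $I_{t,a}=\mathbf 1\{N_{t,a}\le n\}$. KL-divergence adds over the rows, and $\chi^2((1-\pi)F+\pi F'\|F)=\pi^2\chi^2(F'\|F)$. Therefore

$$\mathbf d_{\rm KL}(P_t\|Q_t)\le\big(e^{4\Delta^2\tau}-1\big)\sum_aI_{t,a}\pi_{t,a}^2.\tag{15}$$

Given $Z_a=1$, each selection of $a$ multiplies $\Lambda_{t,a}$ by a factor with conditional mean

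$$\tfrac12(1+2\Delta)^2+\tfrac12(1-2\Delta)^2=1+4\Delta^2.$$

Under this conditional law, $\Lambda_{t,a}(1+4\Delta^2)^{-N_{t,a}}$ is thus a nonnegative martingale with mean one. It follows that $\mathbb E[I_{t,a}\Lambda_{t,a}\mid Z_a=1]\le e^{4\Delta^2n}$. Since $I_{t,a}\pi_{t,a}$ is a function of $H_t$,

$$\mathbb E[I_{t,a}\pi_{t,a}^2]=\mathbb E[I_{t,a}\pi_{t,a}Z_a]\le\frac{\mathbb E[I_{t,a}\Lambda_{t,a}\mid Z_a=1]}{K(K-1)}\le\frac{e^{4\Delta^2n}}{K(K-1)}.\tag{16}$$

Let $x=4\Delta^2(n+\tau)$. Because $n+\tau\le4(\tau+T/K)$, we have $x\le\frac{16}{36}L\le L/2$. Combining (15) and (16),

$$\mathbb E[\mathbf d_{\rm KL}(P_t\|Q_t)]\overset{(a)}\le\frac{4\Delta^2\tau\,e^x}{K-1}\overset{(b)}\le\frac{2xe^x}{K+4T/\tau}\overset{(c)}\le\frac{e^{2x}-1}{K+T/\tau}\le\frac{e^L-1}{K+T/\tau}\le\epsilon.$$

Here (a) uses $e^v-1\le ve^v$, (b) uses $K-1\ge K/2$ and the definitions of $x$ and $n$, and (c) uses $x\le\sinh x$. The last step follows from the definition of $L$.

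**Regret.** We couple $K+1$ runs of the same agent and rule. In run $0$, $Z=0$. In run $a\ge1$, $Z$ is the unit vector $e_a$. All runs share the rule's randomness. Each action $a$ has a sequence of independent fair coins that supplies its successive rewards in every run except run $a$. In run $a$, it uses an independent $\mathrm{Ber}(\frac12+\Delta)$ sequence.

Suppose that action $a$ is selected at most $n$ times in run $0$. We show by induction that run $a$ selects the same actions as run $0$. If the actions agree before time $t$, then $a$ is hidden in both runs through time $t$, and all other actions have produced identical rewards. The factor of $Q_t$ for each action depends only on that action's own count and rewards, and it equals $F$ while the action is hidden. Hence $Q_0,\dots,Q_t$ agree in the two runs, and so does $A_t$.

On this event, run $a$ selects its only optimal action at most $n\le T/2$ times, so it incurs regret at least $\Delta T/2$. In every realization of run $0$, at most $T/n=K/4$ actions are selected more than $n$ times. Regret is nonnegative, so the regrets of runs $1,\dots,K$ sum to at least $\frac{3K}4\cdot\frac{\Delta T}2$.

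Finally, $\mathbb P(Z=e_a)=\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. Therefore

$$\mathrm{Regret}(T)\ge\frac1{eK}\cdot\frac{3K}4\cdot\frac{\Delta T}2\ge\frac{\Delta T}8.\qquad∎$$
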